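# The possible fluctuation rates of averaged stochastic approximation with Markovian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry–Esseen bounds for the Polyak–Ruppert average assume that the long-run variance of the noise is positive. With Markov observations this variance can vanish although the noise does not. We determine what happens in that case for linear stochastic approximation with step size exponent $\alpha\in(1/2,1)$. In dimension one, unless the noise is identically zero, the average over the second half of the run has standard deviation of exact order $n^{-r}$, where $r$ is one of
$$\tfrac12,\qquad \tfrac12+\alpha,\qquad 1+\tfrac\alpha2,\qquad \tfrac32,\qquad 1+\alpha .$$
All five values occur. The first four come with a normal limit, and the last with a non-normal one. We give the complete list of exponents and limit laws in every dimension. When the variance vanishes, we also show that the bias-corrected full average, multiplied by $n$, converges in $L^2$. In the generic scalar case its limit has a smooth density, and the Kolmogorov distance to that limit has exact order $n^{1-2\alpha}$.

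**MSC:** 60F05, 60J10 (primary); 62L20 (secondary).

**Keywords:** stochastic approximation, Polyak–Ruppert averaging, Markov chain, coboundary, degenerate variance.

## 1. Introduction

Stochastic approximation solves an equation that can only be evaluated with error, by correcting the current guess after each observation (Robbins and Monro, 1951). When the equation is linear and the observations form a Markov chain $(X_k)$ with invariant law $\pi$, the recursion is
$$\theta_k=\theta_{k-1}-\epsilon_k\{a(X_k)\theta_{k-1}-b(X_k)\},\qquad \epsilon_k=\epsilon_0k^{-\alpha},\quad \alpha\in(1/2,1). \tag{1.1}$$
Its target is $\theta^*=\bar a^{-1}\bar b$, where $\bar a=\pi(a)$ and $\bar b=\pi(b)$. The usual estimator is the average $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$ of Ruppert (1988) and Polyak and Juditsky (1992). Its first-order behaviour is governed by the long-run covariance $\Gamma$ of the noise $\delta(X_k)=a(X_k)\theta^*-b(X_k)$.

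For independent observations, $\Gamma=0$ means that there is no noise at the solution. For Markov observations it only means that the noise telescopes. Suppose, for example, that a counter advances at an unknown speed $\theta^*$ and is read with errors $e_k$ at time intervals $a_k$. The difference of two consecutive readings is $b_k=\theta^*a_k+e_k-e_{k-1}$. The noise is then $e_{k-1}-e_k$, so $\Gamma=0$. In such a model the central limit theorem (see Fort, 2015) says only that the error is $o_{\mathbb P}(n^{-1/2})$.

The quantitative theory concerns nondegenerate noise. Under Markov sampling, Samsonov et al. (2025) and Wu et al. (2026) obtained normal approximations of order $n^{-1/4}$, up to logarithms. For bounded independent coefficients, Butyrin et al. (2026) reached order $n^{-1/2}$. Our starting point is the work of Cai, Qin and Zhang (2026) on the scalar Markov recursion. They constructed a bias correction $\beta_n$, proportional to a correlation coefficient $\kappa$, and proved a Berry–Esseen bound of order $n^{-\alpha/2}$ for $\bar\theta_n-\theta^*-\beta_n$ when $\Gamma>0$.

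Telescoping noise is known to accelerate particular schemes. The closest result is that of Gürbüzbalaban, Ozdaglar and Parrilo (2021) on random reshuffling. They identify a deterministic leading error of order $n^{-\alpha}$ for tail averages and obtain order $1/n$ after removing it. Lauand and Meyn (2022) obtain fast rates with deterministic probing signals. For additive functionals of uniformly elliptic inhomogeneous chains, Dolgopyat and Sarig (2023) show that bounded variance leaves only a coboundary and a convergent series. None of these works classifies the possible rates.

We ask which rates and limit laws can occur in (1.1) once the condition $\Gamma>0$ is dropped. The noise can telescope to any finite order, so one might expect an infinite sequence of ever faster rates. In fact the list is finite. For the tail average
$$\hat\theta_n=\frac1n\sum_{k=n+1}^{2n}\theta_k=2\bar\theta_{2n}-\bar\theta_n ,$$
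there are exactly five exponents in dimension one, and at most $d+4$ in dimension $d$. The exponent $3/2$ occurs only when $\kappa\ne0$. In that case the leading fluctuation is produced by the random coefficient acting on the bias.

Our proof combines the martingale decomposition of Gordin and Lifšic (1978) with the Poisson change of variables described by Benveniste, Métivier and Priouret (1990). To estimate a characteristic function we resample Markov bridges. Cai, Qin and Zhang (2026) use such bridges to build exchangeable pairs, and Dolgopyat and Sarig (2023) and Dolgopyat and Hafouta (2023) use them for Fourier bounds on additive functionals.

Section 2 states the results. Section 3 derives them from four lemmas, which are proved in the appendices.

## 2. Main results

Let $(X_k)_{k\ge0}$ be a Markov chain on a standard Borel space $S$, with kernel $P$, invariant law $\pi$ and arbitrary initial law. Its natural filtration is $(\mathcal F_k)$. In (1.1), $\epsilon_0>0$ and $\theta_0\in\mathbb R^d$ are deterministic.

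**Assumption 2.1.** The chain is aperiodic and positive Harris recurrent, and $P(x,\cdot)\le K\pi(\cdot)$ for some $K<\infty$ and all $x$.

**Assumption 2.2.** The functions $a:S\to\mathbb R^{d\times d}$ and $b:S\to\mathbb R^d$ belong to $L^2(\pi)$, and all eigenvalues of $\bar a$ have positive real part.

**Remark 2.1.** Assumption 2.1 is that of Cai, Qin and Zhang (2026), and every finite irreducible aperiodic chain satisfies it. By their Lemma A.1, there are $C<\infty$ and $\rho\in(0,1)$ such that
$$|P^t(x,A)-\pi(A)|\le C\rho^t\pi(A)\qquad\text{for all }t\ge1,\ x\in S\text{ and measurable }A. \tag{2.1}$$

For a vector- or matrix-valued $f\in L^2(\pi)$, define
$$v_f=\sum_{t\ge1}\{P^tf-\pi(f)\},\qquad [f]_k=f(X_k)-\pi(f)+v_f(X_k)-v_f(X_{k-1}).$$
The function $v_f$ is bounded and centered, and $([f]_k)$ is a martingale difference sequence. For vector-valued $f$, the long-run covariance is $\Gamma(f)=\mathbb E_\pi[f]_1[f]_1^\top$. In particular $\Gamma=\Gamma(\delta)$, where $\delta=a\theta^*-b$.

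If $\Gamma(f)=0$, then $[f]_k=0$ almost surely for $k\ge2$, whatever the initial law. If $f$ is also centered, this reads
$$(f+v_f)(X_k)=v_f(X_{k-1}), \tag{2.2}$$
and it follows that $f+v_f$ is essentially bounded.

Put $h=a-\bar a$ and $G_{i,k}=\prod_{j=i+1}^k(I-\epsilon_j\bar a)$. The bias coefficient and bias correction of Cai, Qin and Zhang, written in matrix form, are
$$\kappa=\pi(v_h\delta),\qquad \beta_n=\frac1n\sum_{i=1}^{n-1}\epsilon_i^2\sum_{k=i}^nG_{i,k}\,\kappa .$$
To state the classification, let
$$v=v_\delta,\qquad u=v_v,\qquad z_j=\bar a^{-j-1}\kappa,\qquad w=\delta+v+z_0 .$$
When $\Gamma(\delta)=0$, the function $w$ is essentially bounded, so $hw\in L^2(\pi)$. For $j\ge0$ set
$$\lambda_j=\alpha+j(1-\alpha),\qquad \gamma_j=\epsilon_0^{1-j}\prod_{i=0}^{j-1}\lambda_i,$$
and let
$$J=\inf\{j\ge1:\Gamma(hz_j)\ne0\}.$$
The set $\{z:\Gamma(hz)=0\}$ is a linear subspace. Hence $J\in\{1,\dots,d\}\cup\{\infty\}$ by the Cayley–Hamilton theorem. Finally, put
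$$\Sigma_\lambda(f)=\Big(\int_1^2t^{-2\lambda}dt\Big)\bar a^{-1}\Gamma(f)\bar a^{-\top},\qquad \Sigma_\partial=\int_0^\infty e^{-s\bar a}\Gamma(w)e^{-s\bar a^\top}ds .$$

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\delta$ is not $\pi$-almost everywhere zero. Then $n^r(\hat\theta_n-\mathbb E\hat\theta_n)$ converges in law to a nonconstant limit, and its covariance converges to that of the limit. The exponent and the limit are as follows.*

*(i) If $\Gamma(\delta)\neq0$, then $r=\frac12$ and the limit is $N(0,\Sigma_0(\delta))$.*

*(ii) If $\Gamma(\delta)=0$ and $\Gamma(hw)\ne0$, then $r=\frac12+\alpha$ and the limit is $N(0,\epsilon_0^2\Sigma_\alpha(hw))$.*

*(iii) If $\Gamma(\delta)=\Gamma(hw)=0$ and $\Gamma(w)\ne0$, then $r=1+\frac\alpha2$ and the limit is $N(0,\epsilon_0(1+2^{-\alpha})\Sigma_\partial)$.*

*(iv) If $\Gamma(\delta)=\Gamma(hw)=\Gamma(w)=0$ and $J(1-\alpha)<\frac12$, then $r=\frac12+\lambda_J$ and the limit is $N(0,\gamma_J^2\Sigma_{\lambda_J}(hz_J))$.*

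*(v) If $\Gamma(\delta)=\Gamma(hw)=\Gamma(w)=0$ and $J(1-\alpha)\ge\frac12$, then $r=1+\alpha$ and the limit is*
$$\epsilon_0\{u(X)-2^{-\alpha}u(X')\},$$
*with $X,X'$ independent of law $\pi$. If $J(1-\alpha)=\frac12$, an independent normal vector with the covariance in (iv) is added.*

*In cases (ii)–(v), moreover,*
$$\mathbb E\hat\theta_n=\theta^*+2\beta_{2n}-\beta_n+O(n^{-2\alpha}). \tag{2.3}$$

If $\delta=0$ almost everywhere, then $\hat\theta_n-\theta^*$ decays in $L^2$ faster than every power of $n$, by Lemma 3.2(iv) below. Thus all models are accounted for. The next statement shows that every case occurs.

**Corollary 2.2.** *Fix $d$, $\alpha$ and $\epsilon_0$. The exponents $r$ of the models in Theorem 2.1 form exactly the set*
$$\Big\{\tfrac12,\ \tfrac12+\alpha,\ 1+\tfrac\alpha2,\ 1+\alpha\Big\}\cup\Big\{\tfrac12+\alpha+j(1-\alpha):1\le j\le d,\ j(1-\alpha)<\tfrac12\Big\}.$$
*All of them are attained on a single eight-state chain. For $d=1$ the second set is $\{3/2\}$, and the corresponding limit variance is $\alpha^2\kappa^2\Gamma(h)/(2\bar a^6)$.*

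The full average also contains the early iterates, and this changes its behaviour. Consider
$$Z_n=n(\bar\theta_n-\theta^*-\beta_n).$$

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\Gamma(\delta)=0$.*

*(i) The sequence $Z_n$ converges in $L^2$ to a random vector $Z$, and $\mu_n:=\mathbb E(Z-Z_n)=O(n^{1-2\alpha})$.*

*(ii) Suppose also that $d=1$, $a\in L^3(\pi)$ and $\Gamma(hw)>0$. Then $Z$ has a $C^\infty$ density $p$. Uniformly in $x$,*
$$\mathbb P(Z_n\le x)=\mathbb P(Z\le x)+\mu_np(x)-\tfrac12s_n^2p'(x)+o(n^{1-2\alpha}),\qquad s_n^2=\frac{\epsilon_0^2\Gamma(hw)}{\bar a^2(2\alpha-1)}n^{1-2\alpha}. \tag{2.4}$$
*Consequently, there are $c,C>0$ such that, for all large $n$,*
$$cn^{1-2\alpha}\le\sup_x|\mathbb P(Z_n\le x)-\mathbb P(Z\le x)|\le Cn^{1-2\alpha}.$$

**Remark 2.2.** Theorem 2.1 describes fluctuations of the whole vector about its mean. A particular projection may fluctuate less. By (2.3), the mean can be replaced with $\theta^*+2\beta_{2n}-\beta_n$ in cases (ii)–(v) whenever $r<2\alpha$. This always holds in case (ii). The correction $\beta_n$ therefore suffices for a central limit theorem at rate $n^{-1/2-\alpha}$.

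**Remark 2.3.** In the counter example, let $(e_k)$ be i.i.d., nonconstant and finite-valued. Let $(a_k)$ be an independent i.i.d. sequence of positive square-integrable variables, and take $X_k=(e_{k-1},e_k,a_k)$. Then
$$\kappa=0,\qquad \Gamma(w)=\operatorname{Var}e_1,\qquad \Gamma(hw)=\operatorname{Var}a_1\operatorname{Var}e_1 .$$
Irregular reading times give case (ii), and regular reading times give case (iii).

**Remark 2.4.** The limit $Z$ need not be normal. In the preceding example let $a_k$ be uniform on $\{1/2,3/2\}$ and let $\epsilon_0\le1/2$. Then $Z$ is affine in $\theta_0$, with slope $\sum_{k\ge1}\prod_{j\le k}(1-\epsilon_ja_j)$. This slope is bounded and nonconstant. Since $Z/\theta_0$ tends to it, $Z$ is not normal for large $|\theta_0|$.

## 3. Proofs of main results

We first isolate the leading part of the error and state the lemmas, and then prove the three results in turn. Constants $c,C$ may depend on the model, the step sizes and $\theta_0$. The symbols $O_2$ and $o_2$ refer to bounds in $L^2(\mathbb P)$. Assumptions 2.1 and 2.2 are in force throughout.

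### 3.1. Main idea of the proof of Theorem 2.1

Write $a_k=a(X_k)$ and $\Delta_k=\theta_k-\theta^*$. We study recursions of the form
$$Y_k=(I-\epsilon_ka_k)Y_{k-1}-\epsilon_kf_k(X_k),\qquad k\ge2,\quad Y_1\in L^2(\mathcal F_1), \tag{3.1}$$
and call $(f_k)$ the forcing. The error $\Delta$ solves (3.1) with $f_k=\delta$. Put
$$D_{n,n'}(Y)=\sum_{k=n+1}^{n'}(Y_k-\mathbb EY_k),$$
so that $n(\hat\theta_n-\mathbb E\hat\theta_n)=D_{n,2n}(\Delta)$.

Suppose that $\Gamma(\delta)=0$, and let $g=\delta+v$. By (2.2),
$$g(X_k)=v(X_{k-1}),\qquad \delta(X_k)=v(X_{k-1})-v(X_k).$$
The series $\kappa=\sum_{t\ge1}\mathbb E_\pi h(X_t)\delta(X_0)$ therefore telescopes, and we obtain
$$\kappa=-\mathbb E_\pi h(X_1)v(X_0)=-\pi(ag),\qquad \pi(aw)=0. \tag{3.2}$$

Define $m_0=0$ and $m_k=(I-\epsilon_k\bar a)m_{k-1}+\epsilon_k^2\kappa$. Exchanging two sums gives
$$\sum_{k=1}^nm_k=n\beta_n+\epsilon_n^2\kappa. \tag{3.3}$$
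Now define $Y_k$ by
$$\Delta_k=m_k+\epsilon_kv(X_k)+Y_k. \tag{3.4}$$
Substitution shows that $Y$ solves (3.1) with
$$f_k=\epsilon_{k-1}ag+\epsilon_k\kappa+hm_{k-1}-\Big(\frac{\epsilon_{k-1}}{\epsilon_k}-1\Big)g,\qquad \pi(f_k)=(\epsilon_k-\epsilon_{k-1})\kappa. \tag{3.5}$$

The forcing has dropped from order $1$ to order $k^{-\alpha}$. We shall expand it in powers of $k$. A term that telescopes again contributes $O_2(n^{1/2-2\alpha})$ to $D_{n,2n}$. Since $\alpha>1/2$, this is smaller than the endpoint terms of order $n^{-\alpha}$ left by $\sum\epsilon_kv(X_k)$. This is why the list of rates terminates.

### 3.2. Preliminary lemmas

Let $\tau_k=\sum_{j=1}^k\epsilon_j$. By Assumption 2.2, there is an inner-product norm with $|I-\epsilon\bar a|_*\le1-c\epsilon$ for small $\epsilon>0$. Hence $|G_{j,k}|\le Ce^{-c(\tau_k-\tau_j)}$. Splitting the sums at $k/2$ and $2k$ shows that, for every real $\gamma$,
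$$\sum_{j=1}^kj^{-\gamma}e^{-c(\tau_k-\tau_j)}+\sum_{j\ge k}j^{-\gamma}e^{-c(\tau_j-\tau_k)}\le Ck^{\alpha-\gamma}. \tag{3.6}$$
By (2.1), covariances decay geometrically. Therefore, for functions $\phi_k$ on $S^2$,
$$\Big\|\sum_{k\ge2}\{\phi_k(X_{k-1},X_k)-\mathbb E\phi_k(X_{k-1},X_k)\}\Big\|_2^2\le C\sum_{k\ge2}\mathbb E_\pi|\phi_k(X_0,X_1)|^2. \tag{3.7}$$

Set $Q_k=\sum_{j>k}G_{k,j}$ and $q_k=\epsilon_k(I+Q_k)$. The first lemma expands the deterministic sequences.

**Lemma 3.1.** *We have $q_k=\bar a^{-1}+O(k^{\alpha-1})$. For every fixed $j\ge0$,*
$$m_k=\sum_{i=0}^j\gamma_ik^{-\lambda_i}z_i+O(k^{-\lambda_{j+1}}+k^{-1-\alpha}).$$

The second lemma describes the response of (3.1) to a decaying forcing. It is our main estimate.

**Lemma 3.2.** *Let $\lambda\ge0$, and let $Y$ solve (3.1) with $\|f_k\|_{L^2(\pi)}=O(k^{-\lambda})$. Statements (i)–(iii) hold uniformly in $n<n'\le2n$.*

*(i) $D_{n,n'}(Y)=O_2(n^{1/2-\lambda})$. If $\pi(f_k)=O(k^{-\lambda-\alpha})$, then also $Y_k=O_2(k^{-\lambda-\alpha/2})$ and $\mathbb EY_k=O(k^{-\lambda-\alpha})$.*

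*(ii) If $f_k=k^{-\lambda}f$ with $\pi(f)=0$, then*
$$D_{n,n'}(Y)=-\sum_{k=n+1}^{n'}k^{-\lambda}q_k[f]_k+L_{n'}-L_n+O_2(n^{(1-\alpha)/2-\lambda}),$$
*where $L_n=Q_n\sum_{k=2}^n\epsilon_kk^{-\lambda}G_{k,n}[f]_k=O_2(n^{\alpha/2-\lambda})$.*

*(iii) If in (ii) also $\Gamma(f)=0$, then $D_{n,n'}(Y)=O_2(n^{1/2-\lambda-\alpha})$.*

*(iv) Let $\Pi_{j,k}=(I-\epsilon_ka_k)\cdots(I-\epsilon_{j+1}a_{j+1})$ for $0\le j\le k$. For every $\eta\in L^2(\mathcal F_j)$,*
$$\|\Pi_{j,k}\eta\|_2\le Ce^{-c(\tau_k-\tau_j)}\|\eta\|_2,\qquad \|\Pi_{j,k}-G_{j,k}\|_2\le C\epsilon_j^{1/2}.$$

All the normal limits come from the next lemma.

**Lemma 3.3.** *Let $f\in L^2(\pi)$ be vector-valued. Let $A_{n,k}$, $2\le k\le2n$, be deterministic matrices with*
$$\max_k|A_{n,k}|\to0,\qquad \sum_k|A_{n,k}|^2\le C,\qquad \sum_kA_{n,k}\Gamma(f)A_{n,k}^\top\to\Sigma .$$
*Then $\sum_kA_{n,k}[f]_k$ converges in law to $N(0,\Sigma)$, and its covariance converges to $\Sigma$.*

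These three lemmas are proved in Appendix A. The last lemma is needed only for Theorem 2.3(ii), and is proved in Appendix B.

**Lemma 3.4.** *Let $d=1$, $\Gamma(\delta)=0$ and $\Gamma(hw)>0$. There are $c,C>0$ such that*
$$|\mathbb Ee^{\mathrm itZ_n}|\le C\exp\{-c|t|^{(1-\alpha)/(2\alpha)}\},\qquad |t|\le cn^\alpha .$$

### 3.3. Proof of the main theorem

*Case (i).* Lemma 3.2(ii) with $\lambda=0$ and Lemma 3.1 give
$$D_{n,2n}(\Delta)=-\bar a^{-1}\sum_{k=n+1}^{2n}[\delta]_k+o_2(n^{1/2}).$$
Lemma 3.3 finishes this case.

From now on $\Gamma(\delta)=0$, and $Y$ is given by (3.4). Note that $ag+\kappa+hz_0=aw$. By Lemma 3.1, for every fixed $j\ge0$ the forcing (3.5) has the following expansion in $L^2(\pi)$:
$$f_k=\epsilon_k\,aw-\frac\alpha k\,g+\sum_{i=1}^j\gamma_ik^{-\lambda_i}hz_i+O(k^{-\lambda_{j+1}}+k^{-1-\alpha}). \tag{3.8}$$
The functions $aw$, $g$ and $hz_i$ are centered. Since (3.1) is linear, we may apply Lemma 3.2 to each term of (3.8) separately.

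Lemma 3.2(i), applied to the whole forcing with $\lambda=\alpha$, gives
$$Y_k=O_2(\epsilon_k^{3/2}),\qquad \mathbb E\Delta_k=m_k+O(\epsilon_k^2). \tag{3.9}$$
Together with (3.3), this proves (2.3).

For the middle term of (3.4), use $v(X_k)=[v]_k+u(X_{k-1})-u(X_k)$. Since $[\delta]_k=0$, we have $[v]_k=[g]_k=[w]_k$. Summation by parts, (2.1) and (3.7) give, for $n<n'\le2n$,
$$D_{n,n'}(\Delta)=\sum_{k=n+1}^{n'}\epsilon_k[w]_k+\epsilon_nu(X_n)-\epsilon_{n'}u(X_{n'})+D_{n,n'}(Y)+O_2(n^{-1/2-\alpha}). \tag{3.10}$$

*Cases (ii) and (iii).* Since $\lambda_1=1$, (3.8) gives $f_k=\epsilon_kaw+O(k^{-1})$. By Lemma 3.2(i), the remainder contributes $O_2(n^{-1/2})$. Apply Lemma 3.2(ii) to the first term. Its error is $O_2(n^{(1-3\alpha)/2})$, and replacing $q_k$ by $\bar a^{-1}$ costs another $O_2(n^{-1/2})$.

These errors, and the endpoint terms in (3.10), are $o_2(n^{-\alpha/2})$. Also $[w]_k-\bar a^{-1}[aw]_k=-\bar a^{-1}[hw]_k$. Therefore, whenever $\Gamma(\delta)=0$,
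$$D_{n,n'}(\Delta)=-\bar a^{-1}\sum_{k=n+1}^{n'}\epsilon_k[hw]_k+L_{n'}-L_n+o_2(n^{-\alpha/2}), \tag{3.11}$$
where
$$L_n=Q_n\sum_{k=2}^n\epsilon_k^2G_{k,n}[aw]_k=O_2(n^{-\alpha/2}).$$

In case (ii), the sum in (3.11) with $n'=2n$ has order $n^{1/2-\alpha}$. It dominates the other terms because $\alpha<1$, and Lemma 3.3 gives the stated limit.

In case (iii), that sum vanishes and $[aw]_k=\bar a[w]_k$. The indices $k\le n-n^{(1+\alpha)/2}$ contribute less than any power of $n$ to $L_n$. For the other indices, $Q_n\bar a\epsilon_k^2=\epsilon_n(I+o(1))$ uniformly. All the deterministic matrices involved commute, so
$$L_n=\epsilon_n\sum_{n-n^{(1+\alpha)/2}<k\le n}G_{k,n}[w]_k+o_2(n^{-\alpha/2}).$$
For fixed $s\ge0$, the matrix $G_{n-\lfloor s/\epsilon_n\rfloor,n}$ tends to $e^{-s\bar a}$, and its norm is at most $Ce^{-cs}$. Dominated convergence gives
$$\epsilon_n\sum_kG_{k,n}\Gamma(w)G_{k,n}^\top\longrightarrow\Sigma_\partial .$$
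The truncated sums for $L_n$ and $L_{2n}$ have disjoint index sets for large $n$. Lemma 3.3 shows that $n^{\alpha/2}(L_{2n}-L_n)$ has the stated limit. This limit is nonconstant because $\Gamma(w)\ne0$.

*Cases (iv) and (v).* Now $\Gamma(aw)=\Gamma(g)=0$, and $\Gamma(hz_i)=0$ for $1\le i<J$. The corresponding terms of (3.8) have exponents at least $\alpha$. By Lemma 3.2(iii), each contributes $O_2(n^{1/2-2\alpha})=o_2(n^{-\alpha})$.

If $J<\infty$, take $j=J$ in (3.8). Apply Lemma 3.2(ii) to the term containing $hz_J$, and Lemma 3.2(i) to the remainder. Then (3.10) becomes
$$D_{n,2n}(\Delta)=\epsilon_nu(X_n)-\epsilon_{2n}u(X_{2n})-\gamma_J\bar a^{-1}\sum_{k=n+1}^{2n}k^{-\lambda_J}[hz_J]_k+o_2(n^{-\alpha}+n^{1/2-\lambda_J}). \tag{3.12}$$
If $J=\infty$, take any $j$ with $\lambda_{j+1}\ge2\alpha$. The same argument gives (3.12) without the terms involving $J$.

We have $1/2-\lambda_J>-\alpha$ exactly when $J(1-\alpha)<1/2$. In that case the sum dominates, and Lemma 3.3 proves (iv).

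If $J(1-\alpha)>1/2$, the endpoint terms dominate. By (2.1), the law of $(X_n,X_{2n})$ tends to $\pi\otimes\pi$ in total variation. This gives the limit in (v), and the covariances converge because $u$ is bounded.

If $J(1-\alpha)=1/2$, delete from the sum the indices within $\sqrt n$ of either endpoint, at a cost of $o_2(n^{-\alpha})$. By (2.1), the remaining sum, $X_n$ and $X_{2n}$ are asymptotically independent in total variation. Lemma 3.3 and the boundedness of $u$ give the limit law and the convergence of covariances.

It remains to check that the limit in (v) is nonconstant. Here $v(X_k)=u(X_{k-1})-u(X_k)$ and $\delta(X_k)=v(X_{k-1})-v(X_k)$. If $u$ were almost everywhere constant, then $\delta$ would vanish almost everywhere, contrary to hypothesis. $\square$

### 3.4. Proof of Corollary 2.2

Theorem 2.1 and the fact that $J\in\{1,\dots,d,\infty\}$ exclude all other exponents. The scalar variance follows from $\lambda_1=1$ and $\gamma_1=\alpha$. We now construct the examples.

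Let $(U_k)$ be independent fair bits, and let $X_k=(U_{k-2},U_{k-1},U_k)$. This chain is irreducible and aperiodic. The state $o=(0,0,0)$ can follow itself. By (2.2), a centered $f$ with $f(o)\ne0$ therefore has $\Gamma(f)\ne0$.

We prescribe $a$ and a centered $\delta$, and set $b=-\delta$, so that $\theta^*=0$. Fix $\zeta\in\mathbb R^d\setminus\{0\}$ and put $\omega_k=1+U_k-U_{k-1}$. In the following four models $\kappa=0$.

| Case | $a(X_k)$ | $\delta(X_k)$ | $w(X_k)$ | Reason |
|---|---|---|---|---|
| (i) | $I$ | $(2U_k-1)\zeta$ | not needed | $\delta(o)\ne0$ |
| (ii) | $(U_k+\frac12)I$ | $(U_{k-1}-U_k)\zeta$ | $(U_{k-1}-\frac12)\zeta$ | $hw$ is centered and $(hw)(o)\ne0$ |
| (iii) | $I$ | $(U_{k-1}-U_k)\zeta$ | $(U_{k-1}-\frac12)\zeta$ | $h=0$ and $w(o)\ne0$ |
| (v) | $I$ | $(\omega_{k-1}-\omega_k)\zeta$ | $(U_{k-1}-U_{k-2})\zeta$ | $h=0$ and $\Gamma(w)=0$ |

For case (iv), fix $1\le j\le d$. Let $\bar a=\operatorname{diag}(1,1/2,\dots,1/d)$, and let $\zeta$ be the sum of the first $j$ coordinate vectors. By the Vandermonde determinant, any $j$ consecutive vectors $\bar a^{-i}\zeta$ form a basis of $\mathbb R^j\times\{0\}$. We can thus choose $y$ with
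$$y^\top\zeta=1,\qquad y^\top\bar a^{-i}\zeta=0\quad(1\le i<j).$$
Then $y^\top\bar a^{-j}\zeta\ne0$, since otherwise $y$ would be orthogonal to a basis of that subspace, and hence to $\zeta$.

Let $\chi_k=4\cdot\mathbf 1\{\omega_{k-1}=0\}$, which has mean one, and set
$$a(X_k)=\bar a\{I+(\chi_k-1)\zeta y^\top\},\qquad \delta(X_k)=(\omega_{k-1}-\omega_k)\zeta .$$
Here $g(X_k)=(\omega_{k-1}-1)\zeta$ and $a(X_k)\zeta=\chi_k\bar a\zeta$. By (3.2), $\kappa=\bar a\zeta$, so $w(X_k)=\omega_{k-1}\zeta$. It follows that $\Gamma(w)=0$ and $aw=0$, and hence $\Gamma(hw)=0$. Finally,
$$h(X_k)z_i=(\chi_k-1)(y^\top\bar a^{-i}\zeta)\,\bar a\zeta .$$
Since $\chi_k-1=-1$ at $o$, we obtain $J=j$. $\square$

### 3.5. Proof of Theorem 2.3

Add (3.11) over dyadic blocks. Since $\sum\epsilon_k^2<\infty$, the series $\sum_k(\Delta_k-\mathbb E\Delta_k)$ converges in $L^2$. Equations (3.3) and (3.9) then prove (i). They also give
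$$Z-Z_n=M+\mu_n+R,\qquad M=-\bar a^{-1}\sum_{k>n}\epsilon_k[hw]_k,\qquad \|R\|_2\le Cn^{-\alpha/2}, \tag{3.13}$$
where $M+R=\sum_{k>n}(\Delta_k-\mathbb E\Delta_k)$.

For (ii), let $\varphi_n$ and $\varphi$ be the characteristic functions of $Z_n$ and $Z$. The bound of Lemma 3.4 passes to $\varphi$ for every $t$. Hence $Z$ has a smooth density $p$ with bounded derivatives.

We next compare $\varphi_n$ with $\varphi$. Put $\eta=\min\{\alpha-\frac12,\frac{1-\alpha}2\}$. Burkholder's inequality, (2.1) and (3.13) give
$$\|M\|_3\le Cs_n,\qquad \mathbb E(M^2\mid\mathcal F_n)=s_n^2+O(\epsilon_n^2),\qquad |\mu_n|+\|R\|_2\le Cs_nn^{-\eta}.$$
The function $\Psi(x)=e^{\mathrm ix}-1-\mathrm ix$ satisfies
$$|\Psi(x)-\Psi(y)|\le|x-y|(|x|+|y|),\qquad |\Psi(y)+y^2/2|\le|y|^3 .$$
Use these bounds with $x=t(Z-Z_n)$ and $y=tM$. Since $\mathbb E(M\mid\mathcal F_n)=0$, we obtain
$$\varphi(t)=\varphi_n(t)\big(1+\mathrm it\mu_n-\tfrac12t^2s_n^2\big)+\mathrm it\,\mathbb E(e^{\mathrm itZ_n}R)+O\big((t^2+|t|^3)s_n^2n^{-\eta}\big). \tag{3.14}$$

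To bound the middle term, let $n_1=\lfloor n/2\rfloor$. For $k>n$ and $j=\lceil3k/4\rceil$, the variable $\Delta_k-\Pi_{j,k}\Delta_j$ depends only on $X_{j+1},\dots,X_k$. Lemma 3.2(iv) and (2.1) therefore give
$$\|\mathbb E(\Delta_k\mid\mathcal F_{n_1})-\mathbb E\Delta_k\|_1\le Ce^{-ck^{1-\alpha}}.$$
Summing over $k>n$ shows that $\|\mathbb E(R\mid\mathcal F_{n_1})\|_1\le Ce^{-cn^{1-\alpha}}$. Consequently,
$$|\mathbb E(e^{\mathrm itZ_n}R)|\le|t|\,\|Z_n-Z_{n_1}\|_2\|R\|_2+Ce^{-cn^{1-\alpha}}\le C(1+|t|)s_n^2n^{-\eta}.$$
For any fixed $B$ and $|t|\le(\log n)^B$, equation (3.14) now yields
$$\varphi_n(t)-\varphi(t)\big(1-\mathrm it\mu_n+\tfrac12t^2s_n^2\big)=O(|t|s_n^2n^{-\eta/2}).$$
If $B$ is large enough, Lemma 3.4 bounds the same difference by $Cn^{-2}$ for $(\log n)^B\le|t|\le cn^\alpha$.

The subtracted function is the Fourier–Stieltjes transform of $\mathbb P(Z\le x)+\mu_np(x)-\frac12s_n^2p'(x)$, whose derivative is bounded uniformly in $n$. Esseen's smoothing inequality with cutoff $cn^\alpha$ bounds the error in (2.4) by
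$$C\{s_n^2n^{-\eta/2}(\log n)^B+n^{-\alpha}\}=o(n^{1-2\alpha}).$$
This proves (2.4) and the upper bound.

Finally, $p'$ is not a multiple of $p$, because no exponential function is a probability density on $\mathbb R$. Hence $\inf_{\mu\in\mathbb R}\sup_x|\mu p(x)-p'(x)/2|>0$, which gives the lower bound. $\square$

## Appendix A. Proofs of the preliminary lemmas

### A.1. Proof of Lemma 3.1

Telescoping gives $\sum_{j\ge k}\epsilon_{j+1}G_{k,j}=\bar a^{-1}$. Hence
$$q_k-\bar a^{-1}=\sum_{j\ge k}(\epsilon_k-\epsilon_{j+1})G_{k,j}.$$
Since $\epsilon_k-\epsilon_{j+1}\le Ck^{-1}(\tau_{j+1}-\tau_k)$, the first assertion follows from (3.6).

Let $\tilde m_k=\sum_{i=0}^j\gamma_ik^{-\lambda_i}z_i$. Then
$$\tilde m_k-\tilde m_{k-1}=-\sum_{i=0}^j\gamma_i\lambda_ik^{-\lambda_i-1}z_i+O(k^{-2-\alpha}).$$
The identities $\epsilon_0\gamma_{i+1}=\lambda_i\gamma_i$, $\lambda_{i+1}+\alpha=\lambda_i+1$ and $\bar az_{i+1}=z_i$ give
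$$\epsilon_k\bar a\tilde m_{k-1}=\epsilon_k^2\kappa+\sum_{i=0}^{j-1}\gamma_i\lambda_ik^{-\lambda_i-1}z_i+O(k^{-1-2\alpha}).$$
Thus $\tilde m$ satisfies the recursion for $m$ with error $O(k^{-\lambda_j-1}+k^{-1-2\alpha})$. By (3.6), $m_k-\tilde m_k$ is at most of order $k^\alpha$ times this error, as claimed. $\square$

### A.2. Proof of Lemma 3.2

We repeatedly use the bound $\mathbb E(|f(X_k)|^2\mid\mathcal F_{k-1})\le K\pi(|f|^2)$.

*Centering the forcing.* Let $y_1=0$ and $y_k=(I-\epsilon_k\bar a)y_{k-1}-\epsilon_k\pi(f_k)$. By (3.6), $y_k=O(k^{-\lambda})$. If $\pi(f_k)=O(k^{-\lambda-\alpha})$, then $y_k=O(k^{-\lambda-\alpha})$. The sequence $Y-y$ solves (3.1) with the centered forcing $f_k-\pi(f_k)+hy_{k-1}$, and it has the same $D_{n,n'}$ as $Y$. We may therefore assume that $\pi(f_k)=0$.

*A change of variables.* This step is a time-dependent version of the one in Lemma B.1 of Cai, Qin and Zhang (2026). Put $V_k=\sum_{t\ge1}P^tf_{k+t}$. By (2.1), $\|V_k\|_\infty=O(k^{-\lambda})$. The variables
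$$\xi_k=f_k(X_k)+V_k(X_k)-V_{k-1}(X_{k-1})$$
are martingale differences, and $\xi_k=O_2(k^{-\lambda})$. Define
$$B_k=v_h(X_k)Y_k+V_k(X_k),\qquad \widetilde Y_k=Y_k-\epsilon_kB_k .$$
We have
$$h(X_k)Y_{k-1}+f_k(X_k)=[h]_kY_{k-1}+\xi_k+B_{k-1}-B_k+v_h(X_k)(Y_k-Y_{k-1}).$$
Substitution in (3.1) gives
$$\widetilde Y_k=(I-\epsilon_k\bar a)\widetilde Y_{k-1}-\epsilon_k(\xi_k+[h]_kY_{k-1})+\epsilon_k^2R_k, \tag{A.1}$$
where
$$R_k=v_h(X_k)\{a_kY_{k-1}+f_k(X_k)\}+\epsilon_k^{-2}\{(\epsilon_{k-1}-\epsilon_k)I-\epsilon_k\epsilon_{k-1}\bar a\}B_{k-1}.$$
The matrix multiplying $B_{k-1}$ is bounded. Thus $R_k$ is the sum of a function of $(X_{k-1},X_k)$ with stationary $L^2$ norm $O(k^{-\lambda})$ and a term with $L^2$ norm at most $C\|Y_{k-1}\|_2$.

*Moments.* Let $x_k=\mathbb E|\widetilde Y_k|_*^2$. For large $k$, we have $\|Y_k\|_2^2\le C(x_k+\epsilon_k^2k^{-2\lambda})$. The martingale term in (A.1) is orthogonal to the first term. Hence, for large $k$,
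$$x_k\le(1-c\epsilon_k)^2x_{k-1}+C\epsilon_k^2(x_{k-1}+k^{-2\lambda})\le(1-c\epsilon_k)x_{k-1}+C\epsilon_k^2k^{-2\lambda}. \tag{A.2}$$
By (3.6), $Y_k=O_2(k^{-\lambda-\alpha/2})$.

Now iterate (A.1). Bound the terms $[h]_kY_{k-1}$ by orthogonality and the terms $R_k$ by Minkowski's inequality. Using (3.6) again, we find
$$\widetilde Y_n=-\sum_{k=2}^n\epsilon_kG_{k,n}\xi_k+O_2(n^{-\lambda-\alpha}). \tag{A.3}$$
The sum has mean zero and is $O_2(n^{-\lambda-\alpha/2})$. Since $\epsilon_nB_n=O_2(n^{-\lambda-\alpha})$, we also obtain $\mathbb EY_n=O(n^{-\lambda-\alpha})$.

*Proof of (i) and (ii).* Multiply (A.1) by $I+Q_k$, use $Q_{k-1}=(I+Q_k)(I-\epsilon_k\bar a)$, and sum over $n<k\le n'$. This gives
$$\sum Y_k=Q_n\widetilde Y_n-Q_{n'}\widetilde Y_{n'}-\sum q_k\xi_k-\sum q_k[h]_kY_{k-1}+\sum\epsilon_k(q_kR_k+B_k).$$
There are three error terms to estimate.

- The martingale $\sum q_k[h]_kY_{k-1}$ is $O_2(n^{(1-\alpha)/2-\lambda})$.
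- The terms of the last sum that contain $Y$ total $O_2(n^{1-3\alpha/2-\lambda})$, by Minkowski's inequality.
- The other terms of the last sum are functions of $(X_{k-1},X_k)$. After centering they total $O_2(n^{1/2-\alpha-\lambda})$, by (3.7).

The first bound is the largest, because $\alpha>1/2$. Insert (A.3) and use $Q_n=O(n^\alpha)$. We obtain the expansion in (ii) with $\xi_k$ in place of $k^{-\lambda}[f]_k$, and this proves (i).

If $f_k=k^{-\lambda}f$, then $V_k=k^{-\lambda}v_f+O(k^{-\lambda-1})$ uniformly. Thus $\xi_k-k^{-\lambda}[f]_k$ is a martingale difference of size $O(k^{-\lambda-1})$. Its contribution is absorbed in the error, which proves (ii).

*Proof of (iii).* Put $e_k=\epsilon_kk^{-\lambda}$ and $Y'_k=Y_k-e_kv_f(X_k)$. By (2.2), $Y'$ solves (3.1) with forcing
$$\Big\{e_{k-1}a-\frac{e_{k-1}-e_k}{\epsilon_k}I\Big\}(f+v_f).$$
Its $L^2(\pi)$ norm is $O(k^{-\lambda-\alpha})$, since $f+v_f$ is essentially bounded. Apply (i) to $Y'$, and (3.7) to $\sum e_kv_f(X_k)$.

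*Proof of (iv).* Take zero forcing and start at time $j$ from $Y_j=\eta$. Then (A.2) reads $x_k\le(1-c\epsilon_k)x_{k-1}$ for all $k$ beyond a fixed index. Each of the finitely many earlier steps multiplies the $L^2$ norm of $Y$ by at most a constant. This gives the first bound.

For a deterministic unit vector $\eta$, we thus have $\|Y_k\|_2\le C$. Iterate (A.1) from time $j$ and use (3.6) as before. This gives $Y_k=G_{j,k}\eta+O_2(\epsilon_j^{1/2})$, which is the second bound. $\square$

### A.3. Proof of Lemma 3.3

The function $s(x)=\mathbb E([f]_k[f]_k^\top\mid X_{k-1}=x)$ is bounded, and $\pi(s)=\Gamma(f)$. The predictable covariance of the sum is $\sum_kA_{n,k}s(X_{k-1})A_{n,k}^\top$. Its mean tends to $\Sigma$ by (2.1). By (3.7), the variances of its entries are $O(\sum_k|A_{n,k}|^4)=o(1)$.

Assumption 2.1 makes the variables $|[f]_k|^2$ uniformly integrable, so Lindeberg's condition holds. A martingale array that satisfies Lindeberg's condition, and whose predictable variance converges in probability to a constant, has a normal limit with that variance (Hall and Heyde, 1980, Corollary 3.1). Apply this to each projection. $\square$

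## Appendix B. Proof of Lemma 3.4

We may replace $Z_n$ by $S_n=\sum_{k=1}^n\Delta_k$, and we may assume that $|t|$ is large. We shall find many separated short blocks, each of which changes $S_n$ by an amount of order $1/|t|$ when it is resampled.

*Step 1: a nondegenerate bridge.* Let $(X_0,\dots,X_\ell)$ be stationary. Let $(X'_0,\dots,X'_\ell)$ be a conditionally independent copy given the two endpoints, and set
$$\Xi=\sum_{k=1}^\ell\{(hw)(X_k)-(hw)(X'_k)\}.$$
By (2.1), for large $\ell$ and $0<k<\ell$, the conditional density of $X_k$ with respect to $\pi$, given the endpoints, is $1+O(\rho^k+\rho^{\ell-k})$. The conditional mean of $\sum_k(hw)(X_k)$ therefore has bounded variance. The variance of the sum itself is asymptotic to $\ell\,\Gamma(hw)$.

Hence $\mathbb E\Xi^2>0$ for some $\ell$, which we fix. There is then $s_0>0$ with
$$\sup_{s_0/4\le s\le s_0}\mathbb E\cos(s\Xi/\bar a)<1. \tag{B.1}$$

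*Step 2: separating the blocks.* Put
$$N=\lceil(\epsilon_0|t|/s_0)^{1/\alpha}\rceil,\qquad H=\lceil N^{(1+\alpha)/2}\rceil .$$
Then $|t|\epsilon_i\in[s_0/4,s_0]$ for $N\le i\le2N$. Also $2N\le n$ if $|t|\le cn^\alpha$ with $c$ small.

Let $i$ range over $N+3H,N+6H,\dots$, subject to $i+H\le2N$. There are at least $cN^{(1-\alpha)/2}$ such indices. Let $W_i=(i-H,i+H]$, and call the times in $(i,i+\ell)$ free. Let $\mathcal G$ be generated by the states at all times that are not free.

With $\iota_0=\Delta_0$ and $\iota_j=-\epsilon_j\delta(X_j)$, we have
$$S_n=\sum_{k=1}^n\sum_{j=0}^k\Pi_{j,k}\iota_j .$$
The term indexed by $(j,k)$ depends only on $X_j,\dots,X_k$. By Lemma 3.2(iv), its $L^1$ norm is at most $Ce^{-c(\tau_k-\tau_j)}$. The terms with $[j,k]\subset W_i$ add up to
$$T_i=\sum_{k\in W_i}\Delta_k^\circ,\qquad \Delta^\circ_k=\Delta_k-\Pi_{i-H,k}\Delta_{i-H}.$$

Any other term whose interval contains a free time has $j\le2N$ and $\tau_k-\tau_j\ge(H-\ell)\epsilon_{2N}$. By (3.6), these terms have total $L^1$ norm at most $CN^2e^{-cN^{(1-\alpha)/2}}$. All remaining terms are $\mathcal G$-measurable.

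Given $\mathcal G$, the free blocks are independent bridges. Therefore
$$|\mathbb Ee^{\mathrm itS_n}|\le\mathbb E\prod_i|\psi_i|+C|t|N^2e^{-cN^{(1-\alpha)/2}},\qquad \psi_i=\mathbb E(e^{\mathrm itT_i}\mid\mathcal G). \tag{B.2}$$
Each $\psi_i$ depends only on the states in $W_i$.

*Step 3: the effect of one bridge.* Resample the free block at $i$, conditionally independently given $\mathcal G$, and mark the new quantities with a prime. Then
$$\mathbb E|\psi_i|^2=\mathbb E\cos\{t(T_i-T_i')\}.$$
The estimates below hold as $N\to\infty$, uniformly in $i$. Sums without limits run over $i<k\le i+\ell$.

By (3.4), (3.9), Lemma 3.1 and Lemma 3.2(iv),
$$\Delta_k^\circ=\epsilon_i\{v(X_k)+z_0+o_{\mathbb P}(1)\},\qquad i\le k\le i+\ell. \tag{B.3}$$
The same holds for the resampled path, which has the same law.

The two paths have the same endpoints, so $\sum\{\delta(X_k)-\delta(X_k')\}=0$. It follows that $\sum\epsilon_k\{\delta(X_k)-\delta(X'_k)\}=O(\epsilon_i/i)=o(\epsilon_i^2)$. Sum the increments of the recursion over the block, and use (B.3) together with $v(X_{k-1})+z_0=w(X_k)$. This gives
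$$\Delta^\circ_{i+\ell}-\Delta^{\circ\prime}_{i+\ell}=-\epsilon_i^2\sum\{(aw)(X_k)-(aw)(X_k')\}+o_{\mathbb P}(\epsilon_i^2).$$
Equation (B.3) also gives
$$\sum(\Delta_k^\circ-\Delta_k^{\circ\prime})=\epsilon_i\sum\{w(X_k)-w(X'_k)\}+o_{\mathbb P}(\epsilon_i).$$

After the block, the two paths coincide. The contribution of the later times to $T_i-T_i'$ is thus
$$(\Delta^\circ_{i+\ell}-\Delta^{\circ\prime}_{i+\ell})\sum_{k=i+\ell+1}^{i+H}\Pi_{i+\ell,k}.$$
The geometric mean of the two bounds in Lemma 3.2(iv) gives $\|\Pi_{j,k}-G_{j,k}\|_2\le C\epsilon_j^{1/4}e^{-c(\tau_k-\tau_j)}$. With Lemma 3.1, this shows that $\epsilon_i\sum_{k=i+\ell+1}^{i+H}\Pi_{i+\ell,k}\to1/\bar a$ in probability. Combining these estimates,
$$\frac{T_i-T_i'}{\epsilon_i}=-\frac1{\bar a}\sum\{(hw)(X_k)-(hw)(X'_k)\}+o_{\mathbb P}(1).$$

By (2.1), the right side converges in law to $-\Xi/\bar a$. Characteristic functions converge uniformly on compact sets, so (B.1) gives $\mathbb E|\psi_i|\le1-c$ for large $N$.

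The windows are separated by $H$ steps. By (2.1), conditioning on all earlier windows changes $\mathbb E|\psi_i|$ by $O(\rho^H)$. Successive conditioning then gives $\mathbb E\prod_i|\psi_i|\le e^{-cN^{(1-\alpha)/2}}$. Since $N\asymp|t|^{1/\alpha}$, the lemma follows from (B.2). $\square$
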